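# Optimal Stabilization of Markets with Pairwise Substitutes and Complements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fewest players whose removal stabilizes a matching game can be found in polynomial time. We show that this fact rests on a general theorem about prices. Consider a market for indivisible goods with quasi-linear agents whose demand sets are jump systems. For agents who want at most one unit of each good, this means that demand changes by at most two goods at a time, with any pattern of substitutes and complements. Assume that the supply can be allocated fractionally. We prove that *every* optimal dual solution of the configuration LP of the original market supports a smallest change of supply that creates a Walrasian equilibrium. The change can consist of removals only, additions only, or any prescribed mixture, with at most one unit per good. This yields polynomial-time algorithms for three explicitly represented classes of markets, which include listed gross-substitutes valuations on arbitrary contract networks. Among valuations on sets of goods, our hypothesis is the weakest possible. Any other such valuation, combined with buyers of single goods and pairs, refutes the theorem, and copies of it make stabilization **NP**-hard when its values are rational.

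## 1. INTRODUCTION

Markets for indivisible goods need not have clearing prices. An equilibrium exists when all agents regard the goods as gross substitutes [22], but even the mildest complementarity can destroy it. Here is a small example.

> An airport sells three time slots. Each of three airlines needs a different pair of slots, and values that pair at one. No prices clear this market. If the airport withdraws one slot, or creates a second copy of one, then clearing prices exist.

This is the matching game on a triangle, with the slots as its players. Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [20] asked for the smallest structural modification that makes the core of a matching game non-empty. For unit weights, they showed that the minimum numbers of vertices to remove and to add both equal twice the integrality gap, and they gave polynomial-time algorithms. Ahmadian, Hosseinzadeh and Sanità [1] solved vertex removal independently. Koh and Sanità [24] extended it to edge weights, and Sanità and Verberk [29] to the reduction of vertex capacities.

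In all of these results the value of a deal is a fixed number, and the proofs work with matchings and odd cycles. We ask which preferences make such results possible. We consider three ways to modify a market, each of which should be used as little as possible.

**Removal:** Units of goods are withdrawn.

**Addition:** Further units of goods are supplied.

**Entry:** New agents join, each of whom buys at most one unit.

The difficulty is that prices respond to a modification. A few well-chosen units might move the market to distant prices at which many imbalances disappear together. It therefore seems necessary to search over supplies and prices jointly.

### Our Results.

We call a valuation *pairwise* if each of its demand sets is a jump system [7]. The class contains buyers of pairs, gross-substitutes valuations, and the substitutes-and-complements valuations of Sun and Yang [30]. Different agents may disagree on which goods are complements, so equilibria need not exist. Throughout, utilities are quasi-linear and the supply admits a fractional allocation.

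Our main theorem says that, for pairwise valuations, the joint search is unnecessary (Section 3). Take any optimal dual solution $p^*$ of the configuration LP. Then no price vector at all brings the integral demand closer to the supply than $p^*$ does. Thus the prices that minimize a convex function also minimize the discrete market-clearing error.

In Section 4 we show that removal, addition and entry have the same optimal value. One may even prescribe, for every good, whether its supply may rise or fall, and a change of at most one unit per good attains the optimum. For unit-value markets with free disposal, the optimum is twice the integrality gap, as it is for graphs [20].

In Section 5 we obtain polynomial-time algorithms for the following inputs:

- listed pairwise valuations on sets that satisfy a parity condition, including all listed gross-substitutes valuations;
- additive valuations constrained by linearly represented matroids;
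- pair buyers together with listed pairwise valuations for multiple units of a single good.

Some restriction on the input is necessary, because the general problem contains matroid parity.

Section 6 proves the converse for valuations on sets. Adding any single non-pairwise valuation to buyers of single goods and pairs makes the main theorem false. Copies of such a valuation, if it is rational, make it **NP**-hard even to decide whether any modification is needed. Table 1 gives an overview.

**Table 1: Stabilization by changing the supply. New results are marked with ∗.**

| Valuations | Optimal dual prices suffice | Minimum stabilizer |
|---|---|---|
| Pair buyers with free disposal | Yes, implicit in [1, 20, 24, 29] | Poly-time [1, 20, 24, 29] |
| The three classes of Section 5 | Yes [∗] | Poly-time [∗] |
| All pairwise valuations | Yes [∗] | Contains matroid parity |
| A non-pairwise set valuation, with single and pair buyers | No [∗] | **NP**-hard [∗] |

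### Relation to Network Bargaining.

Given a weighted graph, regard each vertex as a good whose supply is its capacity. Regard each edge as a buyer of its two ends, and allow free disposal. This market has an equilibrium exactly when the fractional matching LP has an integral optimum. That is also the condition for a stable bargaining outcome [4, 23] and, for unit capacities, for a non-empty core [12]. Hence our theorems contain the polynomial-time solvability of vertex removal and capacity reduction [1, 20, 24, 29]. Unlike those algorithms, ours solves a general linear program.

We can also treat players whose deals interact. Let the edges of an arbitrary graph be contracts, and let each player have a gross-substitutes valuation on its incident contracts. Represent a contract $\{u,v\}$ by a good of supply one, where $u$ signs by holding the good and $v$ signs by not holding it. The price is then the payment from $u$ to $v$, and all valuations are pairwise. A unit change of supply means that an outside party signs the contract with one of its two ends. Our results determine the fewest outside contracts that restore equilibrium. Equilibria always exist in the fully substitutable trading networks of Hatfield et al. [19], but they can fail here, already on a triangle.

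### Relation to Linear Programming.

An equilibrium exists if and only if the configuration LP has an integral optimum [5]. Baldwin and Klemperer [3] characterized the demand types for which this is guaranteed. Beyond those types, Budish [8] (without transferable utility) and Nguyen and Vohra [28] bound the excess demand in the worst case, and Csáji and Nguyen [11] stabilize kidney exchanges by adding donors. Our bound of one unit per good is of the kind given in [28]. Our concern, however, is the exact minimum for each instance. Duguet et al. [13] relate a different relaxation, the regret of the agents, to the integrality gap.

The closest earlier arguments are those of [24, 29]. They show that the least number of odd cycles in a basic optimal solution bounds every stabilizer from below. Our proof instead moves the prices along steepest descent directions of the dual function, as in Ausubel's auction [2], and shows that the clearing error does not increase. Its key step, Lemma 3, generalizes a property of the $B_1$-optimal matchings in [20]. Lemmas 4 and 6 are in essence from Lovász's theory of jump systems [26], and we prove them for completeness.

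## 2. PRELIMINARIES

### Markets and Stable Supplies.

Let $V$ be a finite set of goods. We write $\chi_S$ for the characteristic vector of $S\subseteq V$, and put $x(S):=\sum_{v\in S}x_v$ and $\|x\|_S:=\sum_{v\in S}|x_v|$. We abbreviate $\|x\|_V$ to $\|x\|$, and $\operatorname{dist}$ denotes the corresponding distance.

A *valuation* is a function $f_i\colon\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ whose domain, the set of *bundles* with finite value, is finite and non-empty. It is a *set valuation* if its domain lies in $\{0,1\}^V$. A *single buyer* has domain $\{0,\chi_v\}$, and a *pair buyer* has domain $\{0,\chi_u+\chi_v\}$ with $u\ne v$. Both give value zero to $0$ and an arbitrary real value to the other bundle. *Free disposal* is modelled by $K$ single buyers of value zero for each good, where $K$ exceeds every supply under discussion.

A *market* consists of valuations $f_1,\dots,f_m$ and a supply $b\in\mathbb Z^V$. For a price vector $p\in\mathbb R^V$, define the *demand sets*

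$$D_i(p):=\arg\max_x\{f_i(x)-p\cdot x\},\qquad D(p):=D_1(p)+\dots+D_m(p).$$

If $f(x):=\max\{\sum_i f_i(x_i)\mid\sum_i x_i=x\}$, then $D(p)$ is the demand set of $f$. A supply is *stable* if it belongs to $D(p)$ for some $p$, that is, if it admits a Walrasian equilibrium. A *stabilizer* is a vector $z\in\mathbb Z^V$ such that $b+z$ is stable, and its *size* is $\|z\|$. Define the *clearing error* and the minimum size of a stabilizer by

$$\delta(p):=\operatorname{dist}(b,D(p)),\qquad \gamma:=\min_p\delta(p).$$

The *configuration LP* gives each agent a lottery over bundles so that the expected total is $b$, and maximizes the expected total value. We always assume that it is feasible. This is automatic with free disposal if $b\ge0$ and every agent may take the bundle $0$. Let $\nu_f$ be its optimal value, and let $\nu:=f(b)$. The dual problem is to minimize

$$L(p):=\max_x\{f(x)+p\cdot(b-x)\}.$$

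We call the minimizers of $L$ *optimal prices*. For a finite non-empty $J\subseteq\mathbb Z^V$ and $c\in\mathbb R^V$, define

$$h_J(c):=\max_{x\in J}c\cdot x,\qquad J^c:=\{x\in J\mid c\cdot x=h_J(c)\},\qquad g_J(c):=c\cdot b-h_J(c).$$

The following facts are standard. Part (a) is LP duality, and the others follow from (a) and the formula for $L$.

PROPOSITION 1.

*(a) We have $\min_p L(p)=\nu_f$. A price $p$ is optimal if and only if $b\in\operatorname{conv}D(p)$. Lotteries over demanded bundles with expected total $b$ solve the configuration LP, and the bundles they use are demanded at every optimal price.*

*(b) If $x\in D(p)$, then $L(p')\ge L(p)+(p'-p)\cdot(b-x)$ for all $p'$, with equality if and only if $x\in D(p')$.*

*(c) Let $J=D(p)$ and $c\in\mathbb R^V$. For all small $\varepsilon>0$, we have $D(p-\varepsilon c)=J^c$ and $L(p-\varepsilon c)=L(p)-\varepsilon g_J(c)$.*

*(d) The supply $b$ is stable if and only if $\nu=\nu_f$. In that case $b\in D(p)$ for every optimal price $p$.*

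### Jump Systems.

For $x,y\in\mathbb Z^V$, an *$(x,y)$-step* is a vector $s=\pm\chi_v$ with $\|x+s-y\|=\|x-y\|-1$.

*Definition 1.* (Bouchet and Cunningham [7]) A non-empty set $J\subseteq\mathbb Z^V$ is a *jump system* if, for all $x,y\in J$ and every $(x,y)$-step $s$ with $x+s\notin J$, there is an $(x+s,y)$-step $t$ with $x+s+t\in J$. A valuation is *pairwise* if all its demand sets are jump systems, and a market is *pairwise* if all its valuations are.

All jump systems below are finite. Those contained in $\{0,1\}^V$ are the *delta-matroids*. Up to sign, pairwise set valuations are the valuated Δ-matroids of [9]. Gross-substitutes set valuations are M$^\natural$-concave [16], and hence pairwise [27]. So are their *twists*, obtained by exchanging $0$ and $1$ in some coordinates.

A *box* is a product of closed intervals with integer or infinite ends. Reflecting a coordinate preserves jump systems, and so does taking a non-empty intersection with a box. We use two further known results.

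PROPOSITION 2 ([7]). *A sum of jump systems is a jump system. In particular, $D(p)$ is a jump system in a pairwise market.*

PROPOSITION 3 ([14], [27, Chapter 4]). *Let $B\subseteq\mathbb Z^S$ be finite and non-empty. Assume that, whenever $z,y\in B$ and $z_u<y_u$, there is $v$ with $z_v>y_v$ and $z+\chi_u-\chi_v\in B$. Put $\rho(T):=\max_{z\in B}z(T)$. If $a\in\mathbb Z^S$ satisfies $\rho(T)+a(S\setminus T)\ge\rho(S)$ for all $T\subseteq S$, then some $z\in B$ satisfies $z\le a$.*

Indeed, $B$ is the set of integer bases of the submodular function $\rho$, and this is Edmonds' formula for the reduction of $\rho$ by a vector.

We write $J^S$ for $J^{\chi_S}$. A *sign vector* is an element of $\{-1,0,1\}^V$. The next two lemmas express the well-known greedy property of jump systems.

LEMMA 1. *Let $J$ be a jump system, $S\subseteq V$, $z\in J^S$ and $y\in J$.*

*(a) If $u\in S$ and $z_u<y_u$, then $z+\chi_u-\chi_v\in J^S$ for some $v\in S$ with $z_v>y_v$.*

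*(b) Some $z'\in J^S$ satisfies $y_v\le z'_v\le\max\{y_v,z_v\}$ for all $v\in S$.*

PROOF. Since $z$ maximizes $z(S)$, we have $z+\chi_u\notin J$, and the second step toward $y$ must decrease a coordinate in $S$. This proves (a). Each use of (a) lowers $\sum_{v\in S}\max\{y_v-z_v,0\}$ by one, and raises no coordinate above its value in $y$. Repeating it proves (b). □

LEMMA 2. *Let $J$ be a jump system. Every $c\in\mathbb R^V$ can be written as $\sum_k\lambda_kc_k$, with sign vectors $c_k$ and coefficients $\lambda_k>0$, so that $\sum_k\lambda_k=\max_v|c_v|$ and $g_J(c)=\sum_k\lambda_kg_J(c_k)$.*

PROOF. After reflections, $c\ge0$. Write $c=\sum_k\lambda_k\chi_{S_k}$, where $S_1\subset S_2\subset\cdots$ are its non-empty positive level sets. Choose $x^1\in J^{S_1}$. By Lemma 1(b), we can successively choose $x^k\in J^{S_k}$ with $x^k\ge x^{k-1}$ on $S_k$. The last point lies in every $J^{S_k}$. Hence $h_J(c)=\sum_k\lambda_kh_J(\chi_{S_k})$, and the claim follows. □

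## 3. SUPPLY CHANGE

This section proves our main theorem.

THEOREM 1. *In a pairwise market, every optimal price $p^*$ satisfies $\delta(p^*)=\gamma$.*

For the proof, we first study one small move of the prices. A sign vector is *steepest for $J$* if it maximizes $g_J$ among all sign vectors. Since $g_J(0)=0$, this maximum is non-negative.

LEMMA 3. *If $J$ is a jump system and $c$ is steepest for $J$, then*

$$\operatorname{dist}(b,J^c)=\operatorname{dist}(b,J).$$

PROOF. Reflecting coordinates of both $J$ and $b$, we may assume that $c=\chi_S$. The case $S=\emptyset$ is trivial. Let $x\in J$ be nearest to $b$. We will move $x$ into $J^S$ without increasing its distance from $b$.

We first find a point of $J^S$ that is at most $b$ on $S$. Let $B$ be the projection of $J^S$ to the coordinates in $S$. By Lemma 1(a), it has the exchange property of Proposition 3. For $T\subseteq S$, Lemma 1(b) with $y\in J^T$ shows that $\rho(T)=h_J(\chi_T)$. Since $\chi_S$ is steepest,

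$$b(S)-\rho(S)\ge b(T)-\rho(T)\qquad(T\subseteq S).$$

This is the hypothesis of Proposition 3, so the desired point exists.

Apply Lemma 1(b) to this point and $y=x$. We obtain $z\in J^S$ with $x_v\le z_v\le\max\{x_v,b_v\}$ for all $v\in S$. Each such $z_v$ lies between $x_v$ and $b_v$, and therefore

$$\|z-b\|_S=\|x-b\|_S-\|z-x\|_S. \tag{1}$$

The point $z$ may be far from $b$ outside $S$, so we move toward it only as far as needed. Start with $x':=x$. While $x'$ and $z$ differ on $S$, take an $(x',z)$-step in a coordinate of $S$. If this leaves $J$, take a second step toward $z$ that returns to $J$. Each round lowers $\|x'-z\|_S$ by at least one, and moves $x'$ by at most one outside $S$. At the end, $x'$ agrees with $z$ on $S$, so that $x'\in J^S$, and

$$\|x'-b\|_{V\setminus S}\le\|x-b\|_{V\setminus S}+\|z-x\|_S. \tag{2}$$

Adding (1) and (2) gives $\|x'-b\|\le\|x-b\|$. □

To see the connection with [20], let $J$ be the set of degree vectors of the subgraphs of a graph, and let $b=\chi_V$. An optimal half-integral vertex cover $y$ gives a steepest vector $\chi_V-2y$. The $B_1$-optimal matchings of [20] are maximum matchings whose degree vectors lie in the corresponding face of $J$.

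PROOF OF THEOREM 1. The set of prices with $\delta(p)=\gamma$ is a finite union of polyhedra $\{p\mid x\in D(p)\}$, taken over bundles $x$ of $f$ with $\|x-b\|=\gamma$. On each of them, $L$ is affine and is at least $\nu_f$. Hence $L$ attains a minimum on this set. Among the minimizers, choose $p_0$ with $|D(p_0)|$ smallest. Put $J:=D(p_0)$, which is a jump system by Proposition 2.

Let $c$ be steepest for $J$, and let $\varepsilon>0$ be small. By Proposition 1(c) and Lemma 3,

$$\delta(p_0-\varepsilon c)=\gamma,\qquad L(p_0-\varepsilon c)=L(p_0)-\varepsilon g_J(c).$$

The choice of $p_0$ forces first $g_J(c)=0$, and then $J^c=J$. Thus every sign vector $c$ has the following property:

$$g_J(c)\le0,\ \text{ and if equality holds, then }c\cdot x=c\cdot b\text{ for all }x\in J. \tag{3}$$

By Lemma 2, property (3) extends to all $c\in\mathbb R^V$. Its first half says that no hyperplane separates $b$ from $\operatorname{conv}J$. Hence $b\in\operatorname{conv}J$, and $p_0$ is an optimal price.

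Now let $p^*$ be any optimal price, and put $c:=p_0-p^*$. Since $L(p^*)=L(p_0)$, Proposition 1(b) gives $c\cdot(b-x)\ge0$ for all $x\in J$. That is, $g_J(c)\ge0$. By (3), we have $c\cdot(b-x)=0$ for all $x\in J$. Equality thus holds in Proposition 1(b), and so $J\subseteq D(p^*)$. Therefore $\gamma\le\delta(p^*)\le\delta(p_0)=\gamma$. □

## 4. REMOVAL AND ADDITION

A regulator may be able to withdraw some goods but not to produce them. We show that such restrictions cost nothing. For $\sigma\in\{-1,1\}^V$ and $X\subseteq V$, put $\sigma_X:=\sum_{v\in X}\sigma_v\chi_v$.

THEOREM 2. *In a pairwise market, let $p^*$ be an optimal price and let $\sigma\in\{-1,1\}^V$. Then there is $X\subseteq V$ with $|X|=\gamma$ and $b+\sigma_X\in D(p^*)$.*

We need three lemmas, in each of which $J$ is a jump system.

LEMMA 4. *If a box $Q$ contains $b$ and meets $J$, then $Q$ contains a point of $J$ nearest to $b$.*

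PROOF. Fix $z\in J\cap Q$. Among the points of $J$ nearest to $b$, choose $x$ closest to $Q$. Suppose that $x_v$ lies outside the $v$-th interval of $Q$. The $(x,z)$-step $s$ in coordinate $v$ lowers the distances to both $b$ and $Q$ by one. Hence $x+s\notin J$, and $x+s+t\in J$ for some step $t$ toward $z$. This second step raises the distance to $b$ by at most one, and does not raise the distance to $Q$. This contradicts the choice of $x$. □

LEMMA 5. *If $x,x'$ are consecutive points of $J$ on an edge of $\operatorname{conv}J$, then $\|x-x'\|\le2$.*

PROOF. Suppose that $\|x-x'\|\ge3$. After reflections, $x\le x'$. Let $c$ expose the edge. Every point of $J$ in the box $[x,x']$, other than $x$ and $x'$, has $c$-value less than $h_J(c)$.

Let $T$ be the support of $x'-x$. Choose $u\in T$ with $c_u$ largest and $v\in T$ with $c_v$ smallest. As $c\cdot(x'-x)=0$, we have $c_u\ge0\ge c_v$. Hence neither $x+\chi_u$ nor $x'-\chi_v$ is in $J$. So there are $u',v'\in T$ such that $x+\chi_u+\chi_{u'}$ and $x'-\chi_v-\chi_{v'}$ lie in $J\cap[x,x']$. These points differ from $x$ and $x'$, and thus

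$$c_u+c_{u'}<0<c_v+c_{v'}.$$

This is impossible, because $c_v\le c_{u'}$ and $c_{v'}\le c_u$. □

LEMMA 6. *If $b\in\operatorname{conv}J$, then $J$ meets $\prod_v\{b_v,b_v+\sigma_v\}$.*

PROOF. We process the coordinates one at a time. We maintain a point $y\in\operatorname{conv}J'$ that agrees with $b$ on the unprocessed coordinates. Here $J'$ is the jump system of all $x\in J$ with $x_v\in\{b_v,b_v+\sigma_v\}$ for every processed $v$. Initially $y=b$.

Let $v$ be the next coordinate. Then $y$ belongs to the polytope

$$P:=\operatorname{conv}J'\cap\{x\mid x_v=b_v\}.$$

A vertex $a$ of $P$ that is not in $J'$ lies on an edge of $\operatorname{conv}J'$ that crosses the hyperplane. It lies strictly between consecutive points $x,x'$ of $J'$ on this edge, with $x_v<b_v<x'_v$. By Lemma 5, these points are $a-\chi_v$ and $a+\chi_v$.

Consequently, for every vertex $a$ of $P$, either $a$ or $a+\sigma_v\chi_v$ belongs to $J'$. Express $y$ as a convex combination of the vertices of $P$, and replace each vertex by such a point. This changes only $y_v$, and it restores the invariant with $v$ processed. At the end $J'$ is non-empty, as required. □

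PROOF OF THEOREM 2. Put $J:=D(p^*)$. By Proposition 1(a) and Lemma 6, $J$ meets the box spanned by $b$ and $b+\sigma$. By Lemma 4, this box contains a point of $J$ nearest to $b$. That point has the form $b+\sigma_X$, and $|X|=\gamma$ by Theorem 1. □

The stabilizer $\sigma_X$ has entries in $\{-1,0,1\}$, so it also minimizes every $\ell_r$ norm with $r\ge1$ among all stabilizers. We also obtain the counterpart of vertex addition.

COROLLARY 1. *In a pairwise market, the minimum number of units to remove, of units to add, and of entrants who each buy at most one unit, needed to create an equilibrium, is $\gamma$ in each case.*

PROOF. For removal and addition, take $\sigma=-\chi_V$ and $\sigma=\chi_V$. If $k$ entrants create an equilibrium, then withdrawing their purchases stabilizes the original market, so $k\ge\gamma$. Conversely, suppose $b-\chi_X\in D(p^*)$. For each $v\in X$, admit a single buyer of $v$ with value at least $p^*_v$. □

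We next extend the formula of [20, Theorem 4]. A *unit-value market* has $b\ge0$ and free disposal. Every other agent has $f_i(x)=\|x\|/2$ on a domain $J_i\subseteq\mathbb Z_+^V$ that contains $0$. Unweighted matching games are examples.

THEOREM 3. *In a pairwise unit-value market, $\gamma=2(\nu_f-\nu)$. Moreover, some minimum stabilizer only removes goods and leaves $\nu$ unchanged.*

PROOF. The sum $J:=\sum_iJ_i$ is a jump system, since $J_i=D_i(\chi_V/2)$. For $p\ge0$ and $c:=\chi_V-2p$, we have

$$2L(p)=\|b\|-g_J(c).$$

We claim that $L$ has a minimizer in $[0,1]^V$. By free disposal, raising negative prices to zero does not increase $L$. Next lower all prices above one to one, and let $c'\in[-1,1]^V$ correspond to the new prices. Choose $x\in J^{c'}$ with $\|x\|$ smallest. Suppose that $x_v>0$ and $c'_v=-1$. The step $-\chi_v$, followed if necessary by another step toward $0$, gives a smaller point of $J$ without decreasing the $c'$-value. This is impossible, so $x$ uses no good whose price was lowered. Hence $h_J(c')\le h_J(c)$, and $L$ does not increase. The claim follows.

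Let $c$ now be steepest for $J$. By Lemma 2, it maximizes $g_J$ on $[-1,1]^V$, so $p^*:=(\chi_V-c)/2$ is optimal. Lemma 4, applied to the box $\{x\mid x\le b\}$, gives $\operatorname{dist}(b,J)=\|b\|-2\nu$. Therefore

$$2(\nu_f-\nu)=\operatorname{dist}(b,J)-g_J(c). \tag{4}$$

Put $S:=\{v\mid c_v=1\}$. The points of $D(p^*)$ are the sums $x+r$, where $x\in J^c$ and $r$ is an integer vector supported on $S$ with entries between $0$ and $K$.

For the lower bound on $\gamma$, apply Theorem 2 with $\sigma_v=-1$ on $S$ and $\sigma_v=1$ elsewhere. We obtain $x+r\in D(p^*)$ at distance $\gamma$ from $b$, with $c\cdot(x+r)\le c\cdot b$. Then $\|r\|=c\cdot r\le g_J(c)$, and so

$$\operatorname{dist}(b,J)\le\|b-x\|\le\gamma+g_J(c).$$

For the upper bound, note that $J^c=\sum_iD_i(p^*)$, summed over the non-disposal agents, is a jump system. By Theorem 2 with $\sigma=-\chi_V$, it has a point that is at most $b$. Lemmas 3 and 4 then give $x\in J^c$ with $x\le b$ and $\|b-x\|=\operatorname{dist}(b,J)$. Let $r$ equal $b-x$ on $S$ and zero elsewhere. Then $x+r\in D(p^*)$ and $\|r\|\ge c\cdot(b-x)=g_J(c)$. Hence

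$$\gamma\le\|b-x-r\|\le\operatorname{dist}(b,J)-g_J(c).$$

With (4), this proves the formula. Finally, $x\le x+r\le b$ and $\|x\|=2\nu$, so the stable supply $x+r$ still has value $\nu$. □

## 5. ALGORITHMS

Theorem 2 reduces stabilization to one linear program and a sequence of feasibility problems in which values no longer appear. We solve these problems for three classes of pairwise markets.

**Class I.** Every valuation is a pairwise set valuation, given by a list of its bundles and their values. It satisfies the following *parity condition*: if $x,y\in D_i(p)$ and $\|x-y\|$ is odd, then $x+s\in D_i(p)$ for some $(x,y)$-step $s$.

The condition is vacuous if all bundles of the agent have sizes of the same parity. It holds for gross-substitutes valuations by the exchange axiom of M$^\natural$-convex sets [27], and it is preserved by twists.

**Class II.** Every valuation is a twist of an additive function restricted to the bases, or to the independent sets, of a matroid. The matroids are given by matrices over $\mathbb Q$ or over a common finite field. Single and pair buyers are of this form.

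**Class III.** Every agent is a pair buyer, or has a listed pairwise valuation on the multiples of one good. This covers bargaining with degree-dependent profits and with forbidden degrees, subject to the pairwise condition.

**Algorithm for finding a minimum stabilizer with signs $\sigma$**

**Step 0.** Compute an optimal price $p^*$.

**Step 1.** For $k=0,1,\dots,|V|$, search for a set $X\subseteq V$ of size $k$ and bundles $x_i\in D_i(p^*)$ with $\sum_ix_i=b+\sigma_X$.

**Step 2.** Return $\sigma_X$, $p^*$ and the bundles found for the smallest successful $k$.

THEOREM 4. *For markets in Class I, II or III with rational values, we can find a minimum stabilizer of the form $\sigma_X$, and an equilibrium of the stabilized market, in polynomial time.*

PROOF. The algorithm is correct by Theorem 2. For Step 0, we minimize $\sum_iu_i+p\cdot b$ subject to $u_i+p\cdot x\ge f_i(x)$ for all agents $i$ and bundles $x$. Separation amounts to finding a demanded bundle, which is done by inspecting a list or by the matroid greedy algorithm. Thus the ellipsoid method applies [18].

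We formulate Step 1 as an *edge CSP*, that is, a system of constraints on Boolean variables in which every variable occurs in exactly two constraints. In Classes I and II, use variables $\xi_{iv}$ and $\eta_v$, and the constraints

$$(\xi_{iv})_{v\in V}\in D_i(p^*)\ \text{ for each }i,\qquad \sum_i\xi_{iv}-\sigma_v\eta_v=b_v\ \text{ for each }v,\qquad\sum_v\eta_v=k.$$

A variable can be negated by a constraint saying that exactly one of two variables is one. After such negations, the last two kinds of constraints have the form "exactly $j$ of $t$ variables are one". If $j\notin[0,t]$, the system is infeasible. Otherwise we use Tutte's gadget. Introduce a $t\times(t-j)$ array of new variables. Require each column to sum to one, and each row together with its original variable to sum to one. Only "exactly one" constraints remain. They have short lists, and they are the base families of matroids representable over every field.

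Below, some agent constraints receive auxiliary variables that should be unrestricted. We place all of these in one further constraint "exactly $j$", and try every $j$.

*Class I.* Append to each $x\in D_i(p^*)$ the auxiliary bit $\|x\|\bmod2$. All resulting tuples have even size. We check that they form a delta-matroid. Take $x,y\in D_i(p^*)$ and a coordinate in which their extensions differ.

- If it is the new bit, then the parity condition provides the second coordinate to flip.
- If it is a good, let $s$ be the corresponding step. When $x+s\notin D_i(p^*)$, Definition 1 provides the second coordinate.
- Suppose that $x+s\in D_i(p^*)$. If $\|x-y\|$ is odd, flip the new bit. Otherwise apply the parity condition to $x+s$ and $y$.

Thus all constraints are listed delta-matroids whose tuples have constant parity. Such an edge CSP is solvable in polynomial time by Kazda, Kolmogorov and Rolínek [21, Theorem 21].

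*Class II.* Twists are handled by negations. If an agent chooses among independent sets, give each element an auxiliary parallel copy of weight zero. The maximum-weight independent sets are then the projections of the maximum-weight bases. The maximum-weight bases of a represented matroid are the bases of a direct sum of its minors, and Gaussian elimination yields a representation. Now take the direct sum of the matroids of all constraints, and pair the two occurrences of each variable. We seek a base that is a union of pairs. This is linear matroid parity, which is solvable in polynomial time [25].

*Class III.* Fix the choices of the pair buyers who are not indifferent at $p^*$, and make each indifferent one a Boolean variable. The total demand of the one-good agents for $v$ is a jump system in $\mathbb Z$, so its consecutive elements differ by at most two. It has polynomial size and is easily computed. Add the variables $\eta_v$ and the negations as above. Each constraint now prescribes a set of allowed degrees for a vertex, and consecutive allowed degrees differ by at most two. This is the general factor problem solved in polynomial time by Cornuéjols [10]. □

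Step 0 takes polynomial time for arbitrary pairwise valuations with rational values of polynomial size, given demand and value queries. Step 1 does not. Consider an agent with value zero on the bases of a matroid, and one pair buyer of value zero for each pair in a partition of the ground set. The supply $\chi_V$ is stable exactly when some base is a union of pairs. Deciding this requires exponentially many queries when the matroid is given by an oracle [25]. For listed valuations without the parity condition, Step 1 contains the edge CSP with arbitrary delta-matroids [15, 21], which we do not resolve.

## 6. HARDNESS FOR OTHER VALUATIONS

In this section, $\varphi$ is an arbitrary set valuation on a set $U$ of goods that is not pairwise.

LEMMA 7. *There is a price $q$ at which the demand set of $\varphi$ is $\{x,y\}$ with $\|x-y\|\ge3$. If $\varphi$ is rational, then $q$ can be chosen rational.*

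PROOF. Let $J$ be a demand set of $\varphi$, and suppose that every edge of $\operatorname{conv}J$ has length at most two. For $x,y\in J$, the vector $y-x$ is a positive combination of some edge vectors at $x$. As $J\subseteq\{0,1\}^U$, no cancellation occurs in this combination. Hence each of these edge vectors is supported where $x$ and $y$ differ, and together they cover all such coordinates. This is the axiom of Definition 1.

Since $\varphi$ is not pairwise, some demand set therefore has an edge of length at least three. A small perturbation of the price exposes this edge, as in Proposition 1(c). The prices with this demand set are described by linear equations and strict inequalities, which are rational if $\varphi$ is. □

Fix such $q,x,y$, and three goods $v_1,v_2,v_3$ in which $x$ and $y$ differ.

### 6.1 Failure of optimal prices

THEOREM 5. *There is a market consisting of $\varphi$, single buyers and pair buyers whose unique optimal price $p^*$ satisfies $\delta(p^*)>\gamma$.*

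PROOF. Let $r$ agree with $q$, except that $r_{v_1}:=q_{v_1}+\varepsilon(y_{v_1}-x_{v_1})$. For small $\varepsilon>0$, the agent $\varphi$ demands only $x$ at the price $r$. Give each $v\in U$ the supply $x_v+1$.

For each $v\in\{v_1,v_2,v_3\}$, attach a triangle. It has two new goods $v',v''$ of supply one, and pair buyers for $\{v,v'\}$, $\{v,v''\}$ and $\{v',v''\}$ with values $r_v$, $r_v$ and $0$. For each other $v\in U$, attach two single buyers of value $r_v$.

Let $p^*$ equal $r$ on $U$ and zero on the new goods. Every attached buyer is indifferent at $p^*$. The market clears fractionally if $\varphi$ takes $x$ and every attached buyer buys with probability $1/2$. By Proposition 1(a), $p^*$ is optimal, and every attached buyer is indifferent at every optimal price. These equations determine the price, so $p^*$ is unique.

At $p^*$, the agent $\varphi$ takes $x$ and leaves three units in each triangle. The pair buyers of a triangle take an even number of units. Hence $\delta(p^*)\ge3$.

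Now use the price $q$ on $U$ and zero elsewhere, and let $\varphi$ take $y$. The indifferent single buyers absorb the remaining units of their goods. Each of $v_2$ and $v_3$ has zero or two units left, and in either case its triangle clears. For $v_1$ there are two cases.

- If $y_{v_1}=1$, then the two pair buyers at $v_1$ both buy. Three units of $v_1$ are demanded and one is supplied.
- If $y_{v_1}=0$, then neither of them buys, and we let the buyer of $\{v_1',v_1''\}$ buy. No unit of $v_1$ is demanded and two are supplied.

All other goods clear, and therefore $\gamma\le2$. □

By Theorems 1 and 5, a set valuation is pairwise if and only if optimal prices minimize the clearing error in every market that it forms with single and pair buyers.

### 6.2 NP-hardness

A *copy* of $\varphi$ is obtained by renaming its goods. The next argument follows a familiar pattern: a constraint that is not a delta-matroid can duplicate a Boolean value [15].

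THEOREM 6. *If $\varphi$ is rational, then deciding whether $\gamma=0$ is* **NP***-hard for markets consisting of copies of $\varphi$, single buyers and pair buyers.*

PROOF. We reduce from EXACT COVER BY 3-SETS, which remains **NP**-complete when every element lies in exactly three sets [17].

Each element becomes a good of supply one. For each set $C=\{e_1,e_2,e_3\}$, create a private copy of $U$ and an agent $\varphi$ on it. A good $v$ of the copy has supply $\max\{x_v,y_v\}$. Attach the following buyers.

- If $x_{v_j}=1$, attach a pair buyer for $\{v_j,e_j\}$.
- If $x_{v_j}=0$, create a private good $v_j'$ of supply one, and attach pair buyers for $\{v_j,v_j'\}$ and $\{v_j',e_j\}$.
- For every other $v$ with $x_v\ne y_v$, attach a single buyer of $v$.

Let $p^\circ$ equal $q$ on each copy of $U$ and zero elsewhere. Set the value of every attached buyer to the price of its bundle under $p^\circ$.

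At $p^\circ$, exactly two choices of demanded bundles clear the private goods of $C$. In the first, $\varphi$ takes $x$ and no element good is bought. In the second, $\varphi$ takes $y$ and each of $e_1,e_2,e_3$ is bought once. Thus $b\in D(p^\circ)$ if and only if an exact cover exists.

Making the second choice with probability $1/3$ for every $C$ clears the market fractionally. Hence the configuration LP is feasible and $p^\circ$ is optimal. By Proposition 1(d), $\gamma=0$ if and only if $b\in D(p^\circ)$. This completes the reduction. □

Theorems 4 and 6 give the following classification.

COROLLARY 2. *Let $\mathcal F$ be a finite family of rational set valuations, each of which has bundle sizes of a single parity. Consider markets formed from copies of members of $\mathcal F$ and from single and pair buyers with rational values. If all members of $\mathcal F$ are pairwise, then a minimum stabilizer can be found in polynomial time. Otherwise, its size cannot be approximated within any factor in polynomial time unless* **P** = **NP**. □
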